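# Learning Polytopes from Uniform Samples in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a convex body from uniformly random points is a basic problem in unsupervised learning. For a polytope in $\mathbb R^n$ with polynomially many facets, polynomially many samples contain enough information. However, efficient algorithms have been available only for special shapes, such as parallelepipeds and simplices, which reduce to independent component analysis. In this paper, we propose a two-stage scheme for arbitrary polytopes. The first stage solves a convex program that attaches a bounded matrix to each sample, and reads coarse facet normals from short averages of these matrices. The second stage refines the normals by repeating the computation inside thinner and thinner slabs. We prove that every polytope with $m$ facets is learned to total variation error $\varepsilon$ in time $\exp(\mathrm{polylog}(m/\varepsilon))$, and that the output has at most $m$ facets. No conditioning, separation or genericity is assumed. The scheme also learns intersections of $m$ halfspaces under any log-concave distribution in time $\exp(\mathrm{polylog}(nm/\varepsilon))$.

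## 1 Introduction

Many data sets are confined by linear constraints that the observer does not know. The simplest model of this situation is a sample $x_1,\dots,x_N$ drawn uniformly from an unknown polytope $P\subset\mathbb R^n$ with $m$ facets. The maximum likelihood estimate of $P$ solves

$$
\underset{Q}{\text{minimize}}\ \ \mathrm{vol}(Q)\qquad\text{subject to}\quad x_1,\dots,x_N\in Q,\quad Q\text{ has at most }m\text{ facets}.\tag{1}
$$

Polynomially many samples make this estimate accurate. However, Problem (1) is NP-hard on general point sets, even for simplices [5].

Frieze, Jerrum and Kannan [1] learned parallelepipeds in polynomial time and asked which other convex bodies can be learned efficiently. Anderson, Goyal and Rademacher [3] handled simplices. General convex bodies require $2^{\Omega(\sqrt n)}$ samples [4]. Polytopes with $\mathrm{poly}(n)$ facets lie between these cases, and the lack of an efficient algorithm for them is pointed out in [3, 4]. We know of no earlier algorithm that runs in time $\exp(n^{o(1)})$, even for $m=3n$.

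The algorithms in [1, 3] look for coordinates in which the data are independent, possibly after a random rescaling. A general polytope has no such coordinates. In this paper, we use only the fact that the distribution stops abruptly along each facet normal. The resulting algorithm applies to all polytopes and takes quasi-polynomial time. We do not obtain polynomial time.

### 1.1 Contributions

- **Quasi-Polynomial Learning of Every Polytope:** We learn any polytope with $m$ facets to error $\varepsilon$ from $\exp(O(\log^4(m/\varepsilon)))$ samples in time $\exp(O(\log^{18}(m/\varepsilon)))$. The output is a polytope with at most $m$ facets (Theorem 3).

- **List Recovery of Boundary Directions:** For any log-concave distribution, we compute a list of quasi-polynomial size that approximates the directions in which the distribution ends sharply (Theorems 1 and 2). The boundary layer needs to carry only inverse-polynomial mass.

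- **Application to Intersections of Halfspaces:** We learn intersections of $m$ halfspaces from noiseless labels, under any unknown log-concave distribution, in time quasi-polynomial in $n$, $m$ and $1/\varepsilon$ (Theorem 4).

### 1.2 Related Work

Parallelepipeds are learned from fourth moments in [1, 2], and simplices from third moments in [3]. Later work on simplices treats sample complexity, noise and scalability [6, 7, 8]. Gravin et al. [9] reconstruct general polytopes from exact moments. The order of these moments grows with the number of vertices, which can be exponential in $n$.

For intersections of halfspaces under log-concave distributions, Vempala [10] obtains time $(n/\varepsilon)^{O(m)}$. Under the Gaussian distribution, Klivans, O'Donnell and Servedio [11] obtain time $n^{\mathrm{poly}(1/\varepsilon)\log m}$. Their approach extends to positive examples alone when the unknown set has substantial Gaussian mass [12]. Patel and Vempala [13] learn polyhedra with a margin in time subexponential in the dimension. None of these bounds is quasi-polynomial in $n$, $m$ and $1/\varepsilon$ together.

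Our first stage is built on Stein kernels. Such kernels exist under a spectral gap [14] and can be chosen bounded for strongly log-concave measures [15]. For isotropic log-concave measures, they obey bounds with polylogarithmic loss [16]. We derive the version that we need from the classical semigroup formula for covariances [17] and from Klartag's bound [18] in the Kannan–Lovász–Simonovits problem. Enumerating short averages of matrices is Maurey's empirical method, which Brandão and Harrow [19] used to estimate operator norms. Restricting to slabs is the localization technique of halfspace learning [20]. The new step is to compute a bounded Stein kernel on the sample and to show that its averages reveal the facets.

### 1.3 Paper Organization and Notations

Section 2 states the problem, Section 3 describes the scheme, and Section 4 gives its guarantees. Section 5 concludes. The longer proofs are in the appendices.

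We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^q}$ for moment norms, and $B(r)$ for the ball of radius $r$ about the origin. Log-concave distributions are assumed to have densities. We fix a sufficiently large absolute constant $\ell_0$, and then a sufficiently large absolute integer $K$. The letters $C,c$ denote positive absolute constants that do not depend on $K$ and may change between occurrences. Time is measured in real arithmetic, with singular value decompositions counted as polynomial-time operations.

## 2 Polytope Learning Problem and Application Examples

### 2.1 Polytope Learning Problem

Let $P\subset\mathbb R^n$ be a bounded, full-dimensional polytope with at most $m$ facets, so that $m>n$. The learner receives $m$, an accuracy $\varepsilon\in(0,1/2)$ and independent uniform samples from $P$. It must output a polytope $Q$ whose uniform distribution is close to that of $P$:

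$$
d_{\rm TV}(P,Q)=1-\frac{\mathrm{vol}(P\cap Q)}{\max\{\mathrm{vol}(P),\mathrm{vol}(Q)\}}\le\varepsilon .
$$

The problem is invariant under affine maps, so we may normalize the data.

**Definition 1** (Rounded Vector). A random vector $X$ is *rounded* if it is log-concave, $\|\mathbb EX\|\le\frac12$ and $\frac12I\preceq\mathrm{Cov}(X)\preceq2I$.

**Definition 2** (Edge). A unit vector $u$ is a *$(w,p)$-edge* of $X$ if, for some $b\in\mathbb R$,

$$
u^TX\le b\ \text{ almost surely},\qquad \Pr[u^TX\ge b-w]\ge p .
$$

The normal of a facet is an edge with $p$ proportional to $w$ as $w\to0$.

### 2.2 Application Examples

*Example 1* (Unmixing with Dependent Sources): We observe $x=As$, where $A$ is an unknown invertible matrix. The sources $s$ are uniform on a bounded region given by $m$ unknown linear constraints. The cube and the simplex are the cases of [1, 3]. Additional constraints couple the sources, but the observations remain uniform on a polytope with at most $m$ facets.

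*Example 2* (Classification by Several Linear Tests): Inputs follow a log-concave distribution, and an input is positive if it passes $m$ unknown linear tests. The positive examples are again log-concave. The tests that matter appear as edges of their distribution.

## 3 Proposed Hierarchical Stein Search

The scheme has one integer parameter $\ell\ge\max\{\ell_0,\log(2n)\}$. Put $L=K\ell$ and

$$
\lambda=L^2,\quad D=L^3,\quad \xi=e^{-L^4},\quad \Lambda=L^5,\quad N=\lceil e^{3L^4}\rceil,\quad k=L^{13}.
$$

### 3.1 Learn the Facet Normals

#### 3.1.1 Stage One

A Stein kernel of $X$ is a random matrix $T$ such that $\mathbb E[T\nabla f(X)]=\mathbb E[f(X)(X-\mathbb EX)]$ for all test functions $f$. For the isotropic cube, one choice is $T=\mathrm{diag}((3-X_a^2)/2)$. If we average this matrix over a few points close to one facet, one diagonal entry is near zero and the others are near one. The average therefore reveals the normal of that facet. We will show that a bounded kernel behaves similarly for every rounded distribution.

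Given samples $x_1,\dots,x_N$, introduce variables $T_1,\dots,T_N\in\mathbb R^{n\times n}$ and $z\in\mathbb R^n$. Define

$$
R(f)=\frac1N\sum_{j=1}^N\big[T_j\nabla f(x_j)-f(x_j)(x_j-z)\big].
$$

Stage One solves the convex problem

$$
\begin{aligned}
\mathscr P:\quad\text{find }\ &T_1,\dots,T_N,z\\
\text{subject to }\ &\|T_j\|\le\Lambda\ \text{ for all }j,\qquad\|z\|\le1,\\
&\|R(f)\|\le\xi\ \text{ for all monomials }f\text{ of degree at most }D+1 .
\end{aligned}
$$

We minimize $\max_f\|R(f)\|$ under the norm constraints by $e^{CL^4}$ projected subgradient steps. If no feasible point is found, the stage returns the empty list.

Otherwise, for every tuple $(j_1,\dots,j_k)\in\{1,\dots,N\}^k$, we form

$$
\widehat M=\frac1k\,(T_{j_1}+\dots+T_{j_k}).
$$

Let $V$ be the span of its right singular vectors with singular value at most $1/16$. If $\dim V\le256L^{14}$, we add a $\frac1{2L}$-net of the unit ball of $V$ to the output list. A grid gives such a net with at most $(CL^8)^{256L^{14}}$ points. The list size and the running time are thus at most $e^{CL^{17}}$.

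#### 3.1.2 Stage Two

Stage One will give accuracy $1/L$, whereas learning in total variation requires inverse-polynomial accuracy. We obtain it by restricting the distribution to a slab around the estimated hyperplane and whitening again.

Stage Two builds a tree of convex *cells* with root $\mathbb R^n$. For each depth $d=0,\dots,2\ell-1$, it draws one fresh batch of $\lceil4Ne^\ell\rceil$ samples. It then processes each cell $G$ of that depth as follows.

1. Take the first $2N$ points of the batch that lie in $G$. Discard $G$ if there are fewer.
2. Compute the empirical mean $\hat\mu$ and covariance $\widehat\Sigma$ of the first $N$ of these points. Write $x'=\widehat\Sigma^{-1/2}(x-\hat\mu)$.
3. Add $\pm v$ to a global list $\mathcal U$, where $v$ is a unit eigenvector for the smallest eigenvalue of $\widehat\Sigma$.
4. Run Stage One on the other $N$ points, in the coordinates $x'$.
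5. For each returned vector $y$ and each $\beta\in\frac1{16}\mathbb Z\cap[-L,L]$, create the child $G\cap\{x:|y^Tx'-\beta|\le\frac14\}$.

This uses $e^{O(\ell^4)}$ samples. The running time and $|\mathcal U|$ are at most $e^{O(\ell^{18})}$.

### 3.2 Learn the Polytope

The list $\mathcal U$ also contains spurious directions, which we remove by a test. Put

$$
\Theta=\frac{K(n+m)}\varepsilon,\quad \ell=\lceil30\log\Theta\rceil,\quad\rho=\Theta^{-3},\quad\gamma=\Theta^{-4},\quad t=\Theta^{-10}.\tag{2}
$$

The *candidates* are the vectors $a=sv$ with $v\in\mathcal U$ and $s\in\Theta^{-12}\mathbb Z\cap(0,5]$. A candidate is *accepted* if its empirical frequencies on $N$ fresh samples satisfy

$$
\widehat\Pr[a^TX>1+t]\le\frac{\gamma t}{16},\qquad\widehat\Pr[\,|a^TX-1|\le t\,]\ge\frac{3\gamma t}8 .\tag{3}
$$

> **Algorithm 1: Hierarchical Stein Search (HSS)**
>
> 1. Whiten the distribution using the empirical mean and covariance of $N$ samples.
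> 2. Compute $\mathcal U$ by Stage Two, which calls Stage One in each cell.
> 3. Apply test (3) to all candidates.
> 4. Choose a maximal set $\mathcal A$ of accepted candidates with pairwise distances greater than $2\rho$.
> 5. Return $Q=\{x:a^Tx\le1\text{ for all }a\in\mathcal A\}$, mapped back to the original coordinates.

## 4 Recovery of the Polytope

### 4.1 Coarse Recovery at Stage One

Throughout this subsection, $X$ is rounded and $x_1,\dots,x_N$ are independent copies of $X$.

#### 4.1.1 Feasibility Analysis

We first show that an approximate Stein kernel with small operator norm exists.

**Lemma 1** (Bounded Kernel for the Population). *There is a random matrix $T$, jointly distributed with $X$, such that $\|T\|\le\Lambda$ almost surely and every polynomial $f$ satisfies*

$$
\big\|\mathbb E[T\nabla f(X)]-\mathbb E[f(X)(X-\mathbb EX)]\big\|\le e^{-2L^4}\|f(X)\|_{L^2}.
$$

The proof is in Appendix B. Concentration transfers the statement to the sample.

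**Lemma 2** (Feasibility of the Empirical Problem). *With probability at least $1-e^{-2\ell}$, Stage One finds a feasible point of $\mathscr P$.*

The proof is in Appendix C.

#### 4.1.2 Geometry of the Feasible Points

Problem $\mathscr P$ has many solutions, and they need not be close to the kernel of Lemma 1. The next two lemmas hold for all of them.

Fix a $(1/\lambda,e^{-\ell})$-edge $u$ with offset $b$, and define

$$
\varphi(x)=e^{\lambda(u^Tx-b)},\qquad\pi_j=\frac{\varphi(x_j)}{\sum_i\varphi(x_i)},\qquad M=\sum_j\pi_jT_j .
$$

The weights $\pi_j$ favor samples near the edge. They are used only in the analysis. Since $b-u^TX$ takes values in a half-line, $\varphi$ is well approximated by a polynomial of degree $D$.

**Lemma 3** (Extension to Exponential Weights). *With probability at least $1-e^{-2\ell}$, every feasible point of $\mathscr P$ satisfies $\|R(\varphi g)\|\le e^{-4\ell}$ whenever $g$ is the constant $1$ or a coordinate function.*

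The proof is in Appendix D. The constant function forces $M$ to nearly annihilate $u$. The coordinate functions prevent $M$ from being small on a large subspace.

**Lemma 4** (Low-Dimensional Near-Null Space). *With probability at least $1-2e^{-2\ell}$, every feasible point of $\mathscr P$ has the following properties.*

1. $\|Mu\|\le1/(64L)$.
2. *If $\|Mv\|\le\|v\|/8$ for all $v$ in a subspace $V$, then $\dim V\le256L^{14}$.*

The proof is in Appendix E.

#### 4.1.3 Guarantee for Stage One

**Theorem 1** (Coarse Recovery). *Let $u$ be a $(1/\lambda,e^{-\ell})$-edge of a rounded vector $X$. With probability at least $1-e^{-\ell}$, the list returned by Stage One contains a vector $y$ with $\|y-u\|\le1/L$.*

*Proof.* Work on the events of Lemmas 2 and 4. Draw $j_1,\dots,j_k$ independently from $\pi$. Fact 5 in Appendix A gives

$$
\mathbb E\|\widehat M-M\|\le C\Lambda\sqrt{\ell/k}=\frac C{\sqrt K\,L}\le\frac1{64L}.
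$$

Hence some enumerated tuple has $\|\widehat M-M\|\le1/(64L)$. On its subspace $V$ we have $\|Mv\|\le\|v\|/8$, so $V$ passes the dimension check. Moreover,

$$
\mathrm{dist}(u,V)\le16\|\widehat Mu\|\le\frac1{2L}.
$$

The net contains a point within $1/(2L)$ of the projection of $u$ onto $V$. ∎

### 4.2 Refinement at Stage Two

Along one branch of the tree, the cells keep almost all of the boundary layer while their width in direction $u$ halves at each step. A cell of this mass cannot be very thin in two different directions. Its thinnest direction is therefore eventually close to $u$.

**Theorem 2** (Refined Recovery). *Let $u$ be a $(w,p)$-edge of a rounded vector $X$, where $p\ge2e^{-\ell}$. With probability at least $1-e^{-\ell/2}$, some $v\in\mathcal U$ satisfies*

$$
\|v-u\|\le CL^4\,\frac{w^2}p .
$$

The proof is in Appendix F.

**Remark 1** (Cost of Accuracy). For a facet, $p$ is proportional to $w$, so the error is proportional to $L^4w$. The parameter $\ell$ only has to exceed $\log(2/p)$. This is why the exponent in the running time is polylogarithmic in $1/\varepsilon$.

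### 4.3 HSS Learns Every Polytope in Quasi-Polynomial Time

**Theorem 3** (Learning Polytopes). *Let $P\subset\mathbb R^n$ be any bounded, full-dimensional polytope with at most $m$ facets. With probability at least $1-\varepsilon$, Algorithm 1 returns a polytope $Q$ with at most $m$ facets and $d_{\rm TV}(P,Q)\le\varepsilon$. It uses $\exp(O(\log^4(m/\varepsilon)))$ samples and time $\exp(O(\log^{18}(m/\varepsilon)))$.*

The proof is in Appendix G. Theorem 2 uses only log-concavity, so it also applies to Example 2.

**Theorem 4** (Learning Intersections of Halfspaces). *Let $\nu$ be an unknown log-concave distribution on $\mathbb R^n$, and let $P$ be an intersection of at most $m$ halfspaces. There is an algorithm that receives samples from $\nu$, labeled by membership in $P$, and runs in time $\exp(O(\log^{18}((n+m)/\varepsilon)))$. With probability at least $1-\varepsilon$, it returns an intersection $Q$ of at most $\lceil m\log(8/\varepsilon)\rceil$ halfspaces with $\nu(P\triangle Q)\le\varepsilon$.*

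The proof is in Appendix H.

## 5 Conclusion

We have shown that every polytope with polynomially many facets can be learned from uniform samples, to inverse-polynomial accuracy, in quasi-polynomial time. The same holds for intersections of halfspaces under log-concave distributions. We have not optimized the exponents. Whether polynomial time is possible remains open. Within this scheme, it would require avoiding both the explicit moments of degree $D$ and the enumeration of tuples, nets and cells.

## Appendix A: Technical Lemmas

We use the following known results.

**Fact 1** (Tails [21]). If $X$ is log-concave and $g$ is affine, then $\Pr[|g(X)|>s\|g(X)\|_{L^2}]\le Ce^{-cs}$. Consequently, $\|g(X)\|_{L^q}\le Cq\|g(X)\|_{L^2}$ for $q\ge2$.

Two consequences will be used repeatedly. First, if $0\le\psi\le1$ and $\mathbb E\psi\ge e^{-\ell-1}$, Hölder's inequality gives

$$
\frac{\mathbb E[\psi\,g(X)^2]}{\mathbb E\psi}\le(\mathbb E\psi)^{-1/\ell}\,\|g(X)\|_{L^{2\ell}}^2\le C\ell^2\|g(X)\|_{L^2}^2 .\tag{4}
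$$

Second, a $(w,p)$-edge of a rounded vector with $w\le1$ and $p\ge e^{-\ell}$ has offset

$$
-\tfrac12\le b\le C\ell .\tag{5}
$$

**Fact 2** (Densities [21]). A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at its mean. The orthogonal projection of a rounded vector onto a plane has density at most $C$.

**Fact 3** (Isoperimetry [18]). Let $X$ be log-concave in $\mathbb R^n$, and put $\kappa=C\log(2n)\|\mathrm{Cov}(X)\|$. For locally Lipschitz $g$,

$$
\mathrm{Var}\,g(X)\le\kappa\,\mathbb E\|\nabla g(X)\|^2,\qquad\mathbb E|g(X)-\mathbb Eg(X)|\le\sqrt\kappa\,\mathbb E\|\nabla g(X)\|.
$$

For $1$-Lipschitz $g$, the first inequality implies $\Pr[|g(X)-\mathbb Eg(X)|>s]\le Ce^{-cs/\sqrt\kappa}$ [17].

**Fact 4** (Radii [22]). A convex body whose uniform distribution has mean zero and identity covariance contains $B(1)$ and lies in $B(n+1)$. Hence, if the uniform distribution on $P$ is rounded, then $B(1/5)\subset P\subset B(4n)$.

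**Fact 5** (Matrix Averages [23]). Consider $k\ge\log(2n)$ independent, identically distributed $n\times n$ matrices of norm at most $\Lambda$. Their average differs from its mean by at most $C\Lambda\sqrt{\log(2n)/k}$ in expected operator norm.

**Fact 6** (Laguerre Polynomials [24]). The polynomials $\mathsf L_a(s)=\sum_{i=0}^a\binom ai(-s)^i/i!$ satisfy, for $s\ge0$ and $0<\theta<1$,

$$
(1-\theta)\sum_{a\ge0}\theta^a\mathsf L_a(s)=e^{-s\theta/(1-\theta)},\qquad|\mathsf L_a(s)|\le e^{s/2},\qquad\mathsf L_a'=-\sum_{i<a}\mathsf L_i .
$$

Finally, whitening a log-concave vector with $N$ independent samples makes it rounded, except with probability $Cn^2/N\le e^{-\ell}$. To see this, pass to isotropic coordinates and apply Fact 1 and Chebyshev's inequality to the empirical first and second moments.

## Appendix B: Proof of Lemma 1

For $0<s\le1$, let $X_s=X+\sqrt s\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Then $\mathrm{Cov}(X_s)\preceq3I$, and $X_s$ has a smooth positive density $e^{-U}$ with $0\preceq\nabla^2U\preceq I/s$. The diffusion

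$$
dY_\tau=-\nabla U(Y_\tau)\,d\tau+\sqrt2\,dW_\tau
$$

is reversible with respect to this density. Put $F_\tau(x)=\mathbb E[Y_\tau\mid Y_0=x]$.

Two solutions driven by the same Brownian motion satisfy

$$
\frac d{d\tau}\|Y_\tau-Y'_\tau\|^2=-2\langle Y_\tau-Y_\tau',\nabla U(Y_\tau)-\nabla U(Y_\tau')\rangle\le0 .
$$

Thus $F_\tau$ is $1$-Lipschitz, and its Jacobian $J_\tau$ has operator norm at most one.

Polynomials belong to the domain of the Dirichlet form. Integration by parts for the semigroup [17] therefore gives

$$
\frac d{d\tau}\mathbb E[f(X_s)F_\tau(X_s)]=-\mathbb E[J_\tau(X_s)\nabla f(X_s)].
$$

Define $T_s=\int_0^\Lambda J_\tau(X_s)\,d\tau$. Then $\|T_s\|\le\Lambda$, and

$$
\mathbb E[f(X_s)(X_s-\mathbb EX)]-\mathbb E[T_s\nabla f(X_s)]=\mathbb E[f(X_s)(F_\Lambda(X_s)-\mathbb EX)].\tag{6}
$$

By Fact 3, the spectral gap is at least $c/\ell$. For every unit vector $v$, it follows that

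$$
\|v^T(F_\Lambda(X_s)-\mathbb EX)\|_{L^2}\le\sqrt3\,e^{-c\Lambda/\ell}=\sqrt3\,e^{-cKL^4}\le e^{-2L^4}.
$$

By Cauchy–Schwarz, the right side of (6) has norm at most $e^{-2L^4}\|f(X_s)\|_{L^2}$.

The laws of $(X_s,T_s)$ are tight. Take a weak limit $(X,T)$ along a sequence $s\to0$. The matrices $T_s$ are bounded, and each moment of $X_s$ is bounded uniformly in $s$. Hence the inequality passes to the limit. ∎

## Appendix C: Proof of Lemma 2

Extend the probability space so that $(x_j,T_j)$ are independent copies of the pair in Lemma 1, and set $z=\mathbb EX$. This point satisfies the norm constraints.

There are at most $(n+1)^{D+1}\le e^{L^4/10}$ monomials of degree at most $D+1$. By Fact 1 and Hölder's inequality, each has $L^4$ norm at most $(CD)^{D+1}\le e^{L^4/100}$. For each such monomial $f$, we obtain

$$
\mathbb E\|T\nabla f(X)-f(X)(X-z)\|^2\le e^{L^4/10}.
$$

Lemma 1 gives $\|\mathbb ER(f)\|\le\xi/4$. Chebyshev's inequality and a union bound now show that $\max_f\|R(f)\|\le\xi/2$, except with probability

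$$
\frac{16e^{L^4/5}}{N\xi^2}\le e^{-L^4/2}.
$$

Markov's inequality similarly gives

$$
\max_f\frac1N\sum_j\big(\|\nabla f(x_j)\|+|f(x_j)|\big)\le e^{L^4},
$$

except with probability $e^{-L^4/2}$. On this event, the objective $\max_f\|R(f)\|$ is $e^{L^4}$-Lipschitz in the variables. The norm constraints define a convex set of Euclidean diameter at most $e^{CL^4}$. Projection onto this set amounts to clipping singular values and $\|z\|$. Thus $e^{CL^4}$ subgradient steps reach an objective value within $\xi/2$ of the minimum. ∎

## Appendix D: Proof of Lemma 3

Write $S(x)=b-u^Tx$, so that $S(X)\ge0$ and $\varphi=e^{-\lambda S}$. By (5) and Fact 1, there is an absolute constant $\alpha\in(0,1]$ with $\mathbb Ee^{\alpha S(X)}\le e^{C\ell}$. Cauchy–Schwarz and Markov's inequality show that, with probability at least $1-e^{-2\ell}$,

$$
\frac1N\sum_je^{\alpha S(x_j)/2}(1+\|x_j\|)^2\le e^{C\ell}.\tag{7}
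$$

Put $\theta=\lambda/(\lambda+\alpha)$ and

$$
q(s)=(1-\theta)\sum_{a=0}^D\theta^a\mathsf L_a(\alpha s),\qquad\Delta(s)=e^{-\lambda s}-q(s).
$$

We have $\theta^D\le e^{-\alpha L/2}$. For $s\ge0$, Fact 6 therefore gives

$$
\max\{|\Delta(s)|,|\Delta'(s)|\}\le\theta^{D+1}\Big(D+1+\frac\lambda\alpha\Big)e^{\alpha s/2}\le e^{-cL}e^{\alpha s/2}.
$$

Together with (7) and the norm constraints, this implies

$$
\|R(\Delta(S)g)\|\le3\Lambda e^{-cL+C\ell}\le\tfrac12e^{-4\ell}.
$$

The function $q(S)g$ is a polynomial of degree at most $D+1$. The sum of the absolute values of a polynomial's coefficients is a submultiplicative norm. By the formula for $\mathsf L_a$, this norm of $q(S)g$ is at most

$$
(1+|b|+\sqrt n)^D\le e^{C\ell D}\le e^{L^4/2}.
$$

Feasibility gives $\|R(q(S)g)\|\le e^{-L^4/2}\le\frac12e^{-4\ell}$. Adding the two bounds proves the lemma. ∎

## Appendix E: Proof of Lemma 4

### E.1 Two Identities

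Let $\zeta=\mathbb E\varphi(X)$. The definition of an edge gives $0<\varphi(X)\le1$ and $\zeta\ge e^{-\ell-1}$.

Every entry of $\varphi(X)$, $\varphi(X)X$ and $\varphi(X)XX^T$ has variance at most $C$. Except with probability $Cn^2e^{10\ell}/N\le e^{-2\ell}$, their three empirical means are within $e^{-5\ell}$ of their expectations, in Euclidean or Frobenius norm. Work on this event and on the event of Lemma 3. In particular, the empirical mean of $\varphi$ lies in $[0.99\zeta,1.01\zeta]$.

We have $\nabla\varphi=\lambda\varphi u$. For the $a$-th coordinate function $g$, we have $\nabla(\varphi g)=\varphi\,(e_a+\lambda gu)$. Divide the bounds of Lemma 3 by the empirical mean of $\varphi$. This yields

$$
\lambda Mu=\sum_j\pi_jx_j-z+e_0,\tag{8}
$$

$$
M=\sum_j\pi_j\,(x_j-z-\lambda T_ju)\,x_j^T+E,\tag{9}
$$

where $e_0$ and every column of $E$ have norm at most $e^{-2\ell}$.

### E.2 The Edge Is Nearly Annihilated

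By (4), $\|\mathbb E[\varphi(X)X]\|\le C\ell\zeta$. Hence $\|\sum_j\pi_jx_j\|\le C\ell$, and (8) gives

$$
\|Mu\|\le\frac{C\ell}\lambda=\frac C{KL}\le\frac1{64L}.
$$

### E.3 The Near-Null Space Is Small

Suppose that $\|Mv\|\le\|v\|/8$ on a subspace of dimension $r>256L^{14}$. Let $\Pi$ be the orthogonal projector onto it. Then $\mathrm{tr}(\Pi M)\le r/8$.

The function $x\mapsto\|\Pi x\|$ is $1$-Lipschitz, and $\mathbb E\|\Pi X\|^2\ge r/2$. Its variance is at most $C\ell$ by Fact 3, so its mean is at least $\sqrt{0.45r}$. The concentration bound in Fact 3 gives

$$
\Pr[\|\Pi X\|^2<r/3]\le Ce^{-c\sqrt{r/\ell}}\le\zeta/10 .
$$

Therefore $\mathbb E[\varphi(X)\|\Pi X\|^2]\ge0.3\,r\zeta$. This population bound holds for every projector of rank $r$. The matrix estimate in E.1 transfers it to the sample, even though $\Pi$ depends on the sample:

$$
A^2:=\sum_j\pi_j\|\Pi x_j\|^2\ge\frac{0.3\,r\zeta-re^{-5\ell}}{1.01\zeta}\ge\frac r4 .
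$$

Now $\|z+\lambda T_ju\|\le2L^7\le A/4$ and $|\mathrm{tr}(\Pi E)|\le ne^{-2\ell}\le1$. By (9) and Cauchy–Schwarz,

$$
\mathrm{tr}(\Pi M)\ge A^2-\frac A4\cdot A-1\ge\frac{3r}{16}-1>\frac r8 .
$$

This is a contradiction. ∎

## Appendix F: Proof of Theorem 2

Let $Z=\{x:b-w\le u^Tx\le b\}$. For a cell $G$, let $\sigma_G$ be the standard deviation of $u^TX$ given $X\in G$. Call a cell of depth $d\le2\ell$ *good* if

$$
\Pr[X\in Z\setminus G]\le d\,e^{-2\ell}\qquad\text{and}\qquad\sigma_G\le2^{1-d}.
$$

The root is good. Every good cell satisfies

$$
\Pr[X\in Z\cap G]\ge p/2\ge e^{-\ell}.\tag{10}
$$

By Chebyshev's inequality and Fact 2, (10) implies $\sigma_G\ge ce^{-\ell}$. Since $\ell\ge\ell_0$, no cell of depth $2\ell$ is good.

A cell is independent of the batch used to process it. If $G$ is good, the batch supplies $2N$ points, except with probability $e^{-\ell}$. The conditional law on $G$ is log-concave because $G$ is convex. Its whitened version $X'$ is thus rounded, except with further probability $e^{-\ell}$. Assume these events, and put

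$$
\hat\sigma=\|\widehat\Sigma^{1/2}u\|,\qquad u'=\widehat\Sigma^{1/2}u/\hat\sigma,\qquad b'=(b-u^T\hat\mu)/\hat\sigma .
$$

Then $u^Tx-b=\hat\sigma(u'^Tx'-b')$ and $\hat\sigma\le\sqrt2\,\sigma_G$.

### F.1 A Wide Good Cell Has a Good Child

Suppose $\hat\sigma\ge\lambda w$. By (10), $u'$ is a $(1/\lambda,e^{-\ell})$-edge of $X'$ with offset $b'$. Except with probability $e^{-\ell}$, Theorem 1 provides $y$ with $\|y-u'\|\le1/L$. By (5), some grid value $\beta$ has $|\beta-b'|\le1/16$. Let $G^+$ be the corresponding child.

Fact 1 gives

$$
\Pr[\,|(y-u')^TX'|>1/8\,]\le Ce^{-cL}\le e^{-2\ell}.
$$

Outside this event, a point of $Z\cap G$ satisfies

$$
|y^Tx'-\beta|\le\frac18+\frac1\lambda+\frac1{16}\le\frac14 ,
$$

so it lies in $G^+$. This proves the first condition for $G^+$.

In particular, $G^+$ has conditional probability at least $e^{-\ell}$ within $G$. Applying (4) to its indicator gives

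$$
\mathbb E\big[(u'^TX'-\beta)^2\mid G^+\big]^{1/2}\le\frac14+\frac{C\ell}L\le\frac13 .
$$

Hence $\sigma_{G^+}\le\hat\sigma/3\le\sigma_G/2$, and $G^+$ is good.

### F.2 A Thin Good Cell Reveals the Edge

Follow good children from the root. Except with probability $6\ell e^{-\ell}\le e^{-\ell/2}$, this path reaches a good cell $G$ of depth less than $2\ell$ for which $X'$ is rounded and $\hat\sigma<\lambda w$.

Let $v$ be the eigenvector recorded at this cell. Since $v^T\widehat\Sigma v\le u^T\widehat\Sigma u$, both $u^TX$ and $v^TX$ have conditional variance at most $2\lambda^2w^2$. With conditional probability at least $1/2$, both are within $2\sqrt2\,\lambda w$ of their conditional means.

Let $\omega$ be the angle between the lines spanned by $u$ and $v$. If $\omega>0$, these two conditions confine the projection of $X$ onto their plane to a parallelogram of area $32\lambda^2w^2/\sin\omega$. By (10) and Fact 2,

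$$
\frac p4\le\frac{C\lambda^2w^2}{\sin\omega}.
$$

The theorem follows because $\min_\pm\|\pm v-u\|\le\sqrt2\sin\omega$. ∎

## Appendix G: Proof of Theorem 3

After the first step, we may assume that the uniform vector $X$ on $P$ is rounded. Write $P=\{x:a_i^Tx\le1\text{ for all }i\}$, with one inequality for each facet. Fact 4 gives $1/(4n)\le\|a_i\|\le5$.

Let $P_i$ be the convex hull of the origin and facet $i$. Call $i$ *heavy* if $\mathrm{vol}(P_i)\ge\gamma\,\mathrm{vol}(P)$, and *light* otherwise.

By Hoeffding's inequality and a union bound, all frequencies in (3) are within $\gamma t/16$ of the true probabilities, except with probability $e^{-\ell}$. We assume this event.

### G.1 Heavy Facets Are Found

Let $i$ be heavy and put $h=\Theta^{-24}$. The layer $\{a_i^Tx\ge1-h\}$ contains $P_i\setminus(1-h)P_i$, which has probability at least $\gamma h$. Thus $a_i/\|a_i\|$ is a $(4nh,\gamma h)$-edge, and $\gamma h\ge2e^{-\ell}$.

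Since $L^4\le C\Theta^5$, Theorem 2 gives an element of $\mathcal U$ within

$$
CL^4n^2h/\gamma\le\Theta^{-12}
$$

of this direction. This holds for all heavy facets at once, except with probability $me^{-\ell/2}$.

Some candidate $a$ therefore satisfies $\|a-a_i\|\le6\Theta^{-12}\le\rho$. On $P$ we have $|(a-a_i)^Tx|\le t/2$. The first probability in (3) is then zero, and the second is at least $\gamma t/2$. Hence $a$ is accepted.

### G.2 Accepted Candidates Are Near Facets

Let $a$ be accepted, and put $H=P\cap\{|a^Tx-1|\le t\}$. Then

$$
\Pr[X\in H]\ge\gamma t/4,\qquad\Pr[a^TX>1+t]\le\gamma t/8 .
$$

Dilation by $1+3t$ maps $H$ into $\{a^Tx>1+t\}$ and increases volume. So the points of $H$ whose dilates remain in $P$ have probability at most $\gamma t/8$. Every other point of $H$ has $a_i^Tx\ge1-3t$ for some $i$. For one facet $i$, it follows that

$$
\Pr\big[\,|a^TX-1|\le t,\ |a_i^TX-1|\le3t\,\big]\ge\frac{\gamma t}{8m}.\tag{11}
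$$

Write $a=\alpha a_i+a^\perp$ with $a^\perp\perp a_i$. If $a^\perp\ne0$, Fact 2 bounds the left side of (11) by $Ct^2/(\|a_i\|\|a^\perp\|)$. In either case, $\|a^\perp\|\le Cmnt/\gamma$. Evaluating $a^Tx$ at one point of $P$ in the event (11) gives $|\alpha-1|\le C(t+n\|a^\perp\|)$. Therefore

$$
\|a-a_i\|\le Cmn^2t/\gamma\le\rho .
$$

Two elements of $\mathcal A$ cannot be within $\rho$ of the same $a_i$, so $|\mathcal A|\le m$. By maximality and G.1, every heavy $a_i$ is within $3\rho$ of an element of $\mathcal A$.

### G.3 Light Facets Can Be Omitted

Let $P^+=\{x:a_i^Tx\le1\text{ for all heavy }i\}$, and define

$$
\phi(s)=\left(\frac{\mathrm{vol}(P^+\cap sP)}{\mathrm{vol}(P)}\right)^{1/n},\qquad s\ge1 .
$$

This function is concave by the Brunn–Minkowski inequality, and $\phi(1)=1$.

If $x\in(P^+\cap sP)\setminus P$, an index $i$ that maximizes $a_i^Tx$ is light, and $x\in sP_i\setminus P_i$. Hence $\phi(s)^n\le1+m\gamma(s^n-1)$. The right derivative of $\phi$ at $1$ is thus at most $m\gamma$, and concavity gives

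$$
\mathrm{vol}(P^+\cap sP)\le e^{nm\gamma s}\,\mathrm{vol}(P).\tag{12}
$$

We next show that $P^+$ is bounded. Suppose a convex set of volume at most $2\,\mathrm{vol}(P)$ contains $P$ and a point $y\neq0$. Consider the section of $P$ through its centroid orthogonal to $y$. By Fact 2, this section has $(n-1)$-volume at least $c\,\mathrm{vol}(P)$. The cone over it with apex $y$ has volume at least $c\,\mathrm{vol}(P)(\|y\|-\frac12)/n$. Consequently, $\|y\|\le C_0n$ for an absolute constant $C_0\ge1$.

Take $s=10C_0n$. By (12), the preceding observation applies to $P^+\cap sP$, which therefore lies in $B(C_0n)$. On the other hand, $sP\supset B(2C_0n)$. Since $P^+$ is convex and contains the origin, we conclude that

$$
P^+\subset B(C_0n),\qquad\mathrm{vol}(P^+)\le e^{Cn^2m\gamma}\,\mathrm{vol}(P).\tag{13}
$$

### G.4 Total Variation Error

By G.2, $P\subset(1+4n\rho)Q$.

Conversely, let $x\in Q$. Then $a_i^Tx\le1+3\rho\|x\|$ for every heavy $i$, so $x\in(1+3\rho\|x\|)P^+$. By (13), this forces $\|x\|\le2C_0n$. Hence $Q\subset(1+Cn\rho)P^+$.

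These two inclusions and (13) give

$$
d_{\rm TV}(P,Q)\le Cn^2\rho+Cn^2m\gamma\le\varepsilon .
$$

The total failure probability is at most $2e^{-\ell}+me^{-\ell/2}\le\varepsilon$. Since $n<m$, we have $\ell=O(\log(m/\varepsilon))$, and the sample and time bounds follow from Section 3. ∎

## Appendix H: Proof of Theorem 4

Use $\Theta,\ell,\gamma$ from (2), and put $w=\Theta^{-20}$. Estimate $\nu(P)$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, return the empty set. Otherwise $\nu(P)\ge\varepsilon/2$, and positive examples are available with overhead $O(1/\varepsilon)$.

Let $X$ be a positive example. It is log-concave, and we whiten so that it is rounded. Run Stage Two on $X$.

Write $P=\bigcap_i\{u_i^Tx\le b_i\}$ with $\|u_i\|=1$. Call $i$ *heavy* if $\Pr[u_i^TX\ge b_i-w]\ge\gamma w$, and *light* otherwise. Let $P^+$ be the intersection of the heavy halfspaces, and let $\nu^+$ be $\nu$ conditioned on $P^+$.

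### H.1 Light Halfspaces Can Be Omitted

Let $Y$ have law $\nu$ or $\nu^+$, and let $v$ be a unit vector. Since $Y$ conditioned on $P$ is rounded, we have $\Pr[|v^TY|\le3]\ge3\varepsilon/8$. The law of total variance, Fact 2 and Chebyshev's inequality give

$$
\varepsilon/4\le\mathrm{Var}(v^TY)\le C\varepsilon^{-2},\qquad\mathbb E(v^TY)^2\le C\varepsilon^{-4}.\tag{14}
$$

If there are light indices, define

$$
g(x)=\min\Big\{1,\ \min_{i\text{ light}}\frac{(b_i-u_i^Tx)_+}w\Big\}.
$$

This function vanishes on $P^+\setminus P$. It equals one on a set of $\nu^+$-measure at least $\nu^+(P)/2$. Within $P^+$, its gradient vanishes almost everywhere outside the light layers of $P$, so $\mathbb E_{\nu^+}\|\nabla g\|\le m\gamma\,\nu^+(P)$. By Fact 3 and (14),

$$
\min\{\nu^+(P^+\setminus P),\tfrac12\nu^+(P)\}\le\mathbb E_{\nu^+}|g-\mathbb E_{\nu^+}g|\le\frac{C\sqrt n\,m\gamma}\varepsilon\,\nu^+(P)\le\frac\varepsilon8\,\nu^+(P).
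$$

Hence $\nu(P^+\setminus P)\le\varepsilon/8$. This is also true when there are no light indices.

### H.2 A Good Hypothesis Is Available

Take as candidates the halfspaces $\{v^Tx\le\beta\}$ with $v\in\mathcal U$ and $\beta\in\Theta^{-5}\mathbb Z\cap[-L,L]$. By Theorem 2 and (5), except with probability $me^{-\ell/2}$, each heavy $i$ has a candidate with

$$
\|v-u_i\|\le CL^4w/\gamma\le\Theta^{-8},\qquad\Theta^{-5}\le\beta-b_i\le2\Theta^{-5}.
$$

Let $Q^*$ be the intersection of these at most $m$ candidates. It contains $P\cap B(\Theta^3)$. Moreover, $P\triangle Q^*$ is covered by three sets:

- the set $P^+\setminus P$;
- the complement of $B(\Theta^3)$;
- the union of the slabs $\{0<u_i^Tx-b_i\le3\Theta^{-5}\}$.

Each has $\nu$-measure at most $\varepsilon/8$, by H.1, (14) and Fact 2. Thus $\nu(P\triangle Q^*)\le3\varepsilon/8$.

### H.3 Greedy Selection

Draw $\lceil\Theta^8\rceil$ fresh labeled examples, and keep the candidates that contain all the positive ones. By Fact 1, all positive examples lie in $B(\Theta^3)$, except with probability $1/\Theta$. The halfspaces of $Q^*$ are then kept.

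For $s=\lceil m\log(8/\varepsilon)\rceil$ rounds, choose a kept candidate that excludes the most remaining negative examples. Let $Q$ be the intersection of the chosen halfspaces. Each round closes at least a $1/m$ fraction of any gap to the number of examples excluded by $Q^*$. The empirical error of $Q$ therefore exceeds that of $Q^*$ by at most $e^{-s/m}\le\varepsilon/8$.

Intersections of at most $s$ halfspaces have VC dimension $O(ns\log(2s))$ [25]. Except with probability $1/\Theta$, their empirical and true errors differ uniformly by at most $\varepsilon/8$. Consequently, $\nu(P\triangle Q)\le3\varepsilon/4$.

The failure probabilities sum to at most $C/\Theta\le\varepsilon$, and the running time is $e^{O(\ell^{18})}$. ∎

## References

[1] A. Frieze, M. Jerrum and R. Kannan, "Learning linear transformations," *FOCS*, 1996.

[2] P. Q. Nguyen and O. Regev, "Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures," *J. Cryptology*, 2009.

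[3] J. Anderson, N. Goyal and L. Rademacher, "Efficient learning of simplices," *COLT*, 2013.

[4] N. Goyal and L. Rademacher, "Learning convex bodies is hard," *COLT*, 2009.

[5] A. Packer, "NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes," *Discrete Comput. Geom.*, 2002.

[6] A. Najafi, S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj and H. R. Rabiee, "On statistical learning of simplices: Unmixing problem revisited," *Ann. Statist.*, 2021.

[7] S. A. H. Saberi, A. Najafi, A. Motahari and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[8] J. Li, Y. Guo and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[9] N. Gravin, J. Lasserre, D. V. Pasechnik and S. Robins, "The inverse moment problem for convex polytopes," *Discrete Comput. Geom.*, 2012.

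[10] S. Vempala, "A random-sampling-based algorithm for learning intersections of halfspaces," *J. ACM*, 2010.

[11] A. Klivans, R. O'Donnell and R. Servedio, "Learning geometric concepts via Gaussian surface area," *FOCS*, 2008.

[12] V. Kontonis, C. Tzamos and M. Zampetakis, "Efficient truncated statistics with unknown truncation," *FOCS*, 2019.

[13] S. Patel and S. Vempala, "Tight bounds for learning polyhedra with a margin," arXiv:2604.14614, 2026.

[14] T. Courtade, M. Fathi and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[15] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.*, 2019.

[16] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *Probab. Theory Related Fields*, 2024.

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

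[18] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[19] F. Brandão and A. Harrow, "Estimating operator norms using covering nets," arXiv:1509.05065, 2015.

[20] P. Awasthi, M.-F. Balcan and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, 2007.

[22] R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, 1995.

[23] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[24] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[25] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.
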